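# Safe Lexicographic Linear Bandits: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xue, He, Liu, Cheng, Zhao and Zhang state regret bounds for lexicographic linear bandits under cumulative and stage-wise safety constraints. This paper derives both bounds from one per-round inequality, without grouping rounds by confidence width, without matrix concentration, and without importing any theorem on conservative bandits. The stage-wise bound is proved for their algorithm LexTS-S. The cumulative theorem is false as stated: on a noiseless three-arm instance, LexUCB-C has regret linear in the horizon. Its bound is proved here, with the original constants, after adding one screening step that needs no new input. For the unmodified algorithm, the same proof gives a corrected additive term. A one-step selection rule is also given, for which the per-round inequality follows from a short symmetry argument.

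## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a feature vector and observes a noisy linear reward. Upper confidence bound (UCB) methods and Thompson sampling (TS) both control regret through the width of a confidence ellipsoid [Abbasi-Yadkori *et al.*, 2011].

When the reward has several coordinates ranked by priority, arms are compared lexicographically [Hüyük and Tekin, 2021; Xue *et al.*, 2025a]. When a trusted baseline is already in use, the learner may also have to retain a fraction of its reward, either cumulatively [Wu *et al.*, 2016; Kazerouni *et al.*, 2017] or in every round [Moradipari *et al.*, 2020].

Xue *et al.* [n.d.], called *the source* below, combine these requirements. Their analysis follows a lexicographic filter through several stages, divides the rounds into dyadic classes, and counts each class using a lemma of Chu *et al.* [2011]. The numbers of conservative rounds are then taken from theorems of Kazerouni *et al.* [2017] and Moradipari *et al.* [2020]. The first of those theorems assumes that the candidate arm is optimistic, which a lexicographic candidate need not be. ***The aim here is a direct proof that also counts the conservative rounds.***

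The contributions are as follows. Related work is discussed in Appendix A.

- One inequality bounds the gap of the selected arm by its own confidence width (Lemma 1). Summing it replaces the dyadic counting. For a new one-step selection rule, its proof needs no stages or filters either.
- The source's main bound, for cumulative safety, is proved with its constants for LexUCB-C with one added screening step (Theorem 1). The conservative rounds are counted by maximizing a quadratic.
- The stage-wise bound is proved with its constants for LexTS-S (Theorem 2). The conservative rounds are counted with the scalar Azuma–Hoeffding inequality.
- A counterexample shows that the cumulative statement cannot be proved without changing either the algorithm or the bound (Proposition 1).

## 2 Problem Setting

**Notation.** Write $[m]=\{1,\dots,m\}$ and $\|x\|_V=(x^\top Vx)^{1/2}$. Superscripts index objectives, and logarithms are natural.

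**Model.** In round $t\in[T]$, the learner sees a compact arm set $\mathcal X_t\subset\mathbb R^d$ and a baseline arm $b_t\in\mathcal X_t$ with known mean rewards. It plays $x_t$ and observes rewards $y_t^i$ with means $\mu^i(x_t)=\langle\theta_*^i,x_t\rangle$, for $i\in[m]$. Let $x_t^*$ maximize $(\mu^1,\dots,\mu^m)$ lexicographically over $\mathcal X_t$. The gaps and regrets are
$$g_t^i(x)=\mu^i(x_t^*)-\mu^i(x),\qquad R^i(T)=\sum_{t=1}^Tg_t^i(x_t).$$
Fix $\alpha\in(0,1]$ and $\delta\in(0,1)$.

**Definition 1 (Cumulative Constraint).** For all $i$ and $t$, $\ \sum_{s\le t}\mu^i(x_s)\ge(1-\alpha)\sum_{s\le t}\mu^i(b_s)$.

**Definition 2 (Stage-Wise Constraint).** For all $i$ and $t$, $\ \mu^i(x_t)\ge(1-\alpha)\mu^i(b_t)$.

The assumptions are those of the source.

**Assumption 1.** Given the past and $x_t$, each $y_t^i-\mu^i(x_t)$ is $\sigma$-sub-Gaussian.

**Assumption 2.** $\|\theta_*^i\|\le B$, and every arm has $\|x\|\le1$ and $\mu^i(x)\le1$.

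**Assumption 3.** For all $i$ and $t$, $\ 0\le\Delta_\ell\le g_t^i(b_t)\le\Delta_u$ and $0<\mu_\ell\le\mu^i(b_t)\le\mu_u$.

**Assumption 4.** For a known $w>0$, every gap vector $g_t(x)$ with $x\in\mathcal X_t$ lies in
$$\mathcal G=\Big\{v\in\mathbb R^m:\ v^1\ge0,\ \ v^i\ge-w\max_{j<i}v^j\ \text{ for } i\ge2\Big\}.$$

Throughout, $m,d\ge2$. This excludes only single-objective problems, since for $d=1$ the objectives are positive multiples of one another. The regularization parameter satisfies $\lambda\ge1$, as the source's proofs also require. Put
$$W^i=1+w+\dots+w^{i-1},\qquad \gamma=\Delta_\ell+\alpha\mu_\ell,\qquad \kappa=B\sqrt\lambda+\sigma .$$
Assumptions 2 and 3 give
$$\gamma\le\mu^i(x_t^*)-(1-\alpha)\mu^i(b_t)\le B. \tag{1}$$

## 3 Algorithms

Both algorithms maintain $V_t=\lambda I+\sum_s x_sx_s^\top$ and $\hat\theta_t^i=V_t^{-1}\sum_s y_s^ix_s$, where the sums run over the samples recorded before round $t$. The confidence sets are $\mathcal C_t^i=\{\theta:\|\theta-\hat\theta_t^i\|_{V_t}\le c_t\}$.

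### 3.1 Lexicographic UCB for Cumulative Safety

**Main Loop.** LexUCB-C proposes a candidate $x_t'$ and records a sample only if it plays that candidate. Let $\mathcal T_t$ be the set of such rounds before $t$, and set
$$c_t=\sigma\sqrt{d\log\big(m(1+|\mathcal T_t|/\lambda)/\delta\big)}+\sqrt\lambda B .$$
(Before the first sample the source uses the radius $\sqrt\lambda B$. Either convention works below.) The candidate is played if, for every $i$,
$$\min_{\theta\in\mathcal C_t^i}\Big\langle\theta,\ x_t'+\sum_{s\in\mathcal T_t}x_s\Big\rangle+\sum_{s<t,\ s\notin\mathcal T_t}\mu^i(b_s)\ \ge\ (1-\alpha)\sum_{s\le t}\mu^i(b_s). \tag{2}$$
Otherwise the round is *conservative*, and $b_t$ is played.

**Arm Selection.** A selection rule receives a set $\mathcal A\subseteq\mathcal X_t$, estimates $\hat\mu^i$, a radius $c$, and the width $u(x)=\|x\|_{V_t^{-1}}$. LexUCB-C supplies $\mathcal A=\mathcal X_t$, $\hat\mu^i=\langle\hat\theta_t^i,\cdot\rangle$ and $c=c_t$.

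The source's rule, SELECTARM, starts with all of $\mathcal A$ active. To *filter at scale $C$*, it goes through $i=1,\dots,m$ and discards the arms whose $\hat\mu^i$ is more than $(4W^i-2)cC$ below the current active maximum. At stage $s=1,2,\dots$ it proceeds as follows.

1. If every active arm has $u\le T^{-1/2}$, filter at scale $T^{-1/2}$ and return a survivor.
2. Otherwise, if some active arm has $u>2^{-s}$, return such an arm.
3. Otherwise, filter at scale $2^{-s}$ and move to the next stage.

This is the version analyzed in the source's appendix. Its pseudocode misprints "some" for "every" in step 1, and $4W^i+2$ for $4W^i-2$.

The following rule, WIDESTARM, can replace the whole procedure. Call $x\in\mathcal A$ *plausible* if
$$\hat\mu(x)-\hat\mu(y)+c\,(u(x)+u(y))\mathbf 1\in\mathcal G\quad\text{for all }y\in\mathcal A, \tag{3}$$
where $\mathbf 1$ is the all-ones vector. Return a plausible arm of largest width, or any arm of $\mathcal A$ if none is plausible.

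**Screening.** The correction restricts the set given to the selection rule. With $U_t^i(x)=\langle\hat\theta_t^i,x\rangle+c_t\|x\|_{V_t^{-1}}$, define
$$f_t(x)=\min_i\big[U_t^i(x)-\mu^i(b_t)\big]+\alpha\min_i\mu^i(b_t),\qquad \varepsilon_k=\frac{5\kappa d\log(8mk/\delta)}{\sqrt k}.$$
The score $f_t(x)$ is an optimistic safety margin for $x$. *Screened* LexUCB-C selects from
$$\mathcal A_t=\Big\{x\in\mathcal X_t:\ f_t(x)\ge\min\big(\varepsilon_{|\mathcal T_t|+1},\ \max_{\mathcal X_t}f_t\big)\Big\}. \tag{4}$$
This step uses none of $\Delta_\ell,\Delta_u,\mu_\ell,\mu_u$.

**Theorem 1.** *Let Assumptions 1–4 hold, and use either selection rule.*

*(a) With probability at least $1-\delta$, screened LexUCB-C satisfies the cumulative constraint and, for every $i\in[m]$,*
$$R^i(T)\le4W^ic_T\Big(\sqrt T+10\log(T)\sqrt{dT}\Big)+\frac{d^2K\Delta_u}{\alpha\mu_\ell(\Delta_\ell+\alpha\mu_\ell)}, \tag{5}$$
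*where*
$$K=228\,\kappa^2\Lambda^2,\qquad \Lambda=\log\frac{62\,d\sqrt m\,\kappa}{\sqrt\delta\,\gamma}.$$

*(b) Without screening, the same statement holds with $\kappa$ replaced by $4W^m\kappa$ in $K$ and $\Lambda$.*

**Remark 1.** Inequality (5) is the source's bound as given at the end of its proof. Its theorem statement omits the plus sign in the denominator. That version is weaker, because $\Delta_\ell\le1$. Appendix B obtains slightly more than (5): $\sqrt{6dT\log(1+T)}$ in place of $10\log(T)\sqrt{dT}$, and $190$ in place of $228$.

### 3.2 Lexicographic TS for Stage-Wise Safety

**Main Loop.** LexTS-S records every sample. It fixes $0<\rho\le\alpha\mu_\ell/(B+\mu_u)$ and uses
$$c_t=\sigma\sqrt{d\log\big(mT(1+(t-1)/\lambda)/\delta\big)}+\sqrt\lambda B,\qquad \beta_t=c_t\sqrt{2d\log(8dmT/\delta)} .$$
In round $t$ it draws $\tilde\theta_t^i\sim\mathcal N(\hat\theta_t^i,c_t^2V_t^{-1})$ and forms
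$$\mathcal S_t=\Big\{x\in\mathcal X_t:\ \min_{\theta\in\mathcal C_t^i}\langle\theta,x\rangle\ge(1-\alpha)\mu^i(b_t)\ \text{ for all }i\Big\}.$$
If $\mathcal S_t\ne\emptyset$ and $\lambda_{\min}(V_t)\ge(2c_t/\gamma)^2$, it plays the arm selected from $\mathcal S_t$ with estimates $\langle\tilde\theta_t^i,\cdot\rangle$ and radius $c_t+\beta_t$.

Otherwise the round is *conservative*, and it plays $(1-\rho)b_t+\rho\zeta_t$ with a fresh uniform unit vector $\zeta_t$. As in the source, this action is taken to be available.

**Theorem 2.** *Let Assumptions 1–4 hold, and use either selection rule. With probability at least $1-\delta$, LexTS-S satisfies the stage-wise constraint and, for every $i\in[m]$,*
$$R^i(T)\le4W^i(c_T+\beta_T)\Big(\sqrt T+10\log(T)\sqrt{dT}\Big)+n_T\big(\Delta_u+\rho(\mu_u+B)\big),$$
*where the number $n_T$ of conservative rounds satisfies*
$$n_T\le\bar n:=\frac{d^2}{\rho^2}\Big(\frac{2c_T}{\gamma}+d\sqrt{8\log(md/\delta)}\Big)^2 .$$

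**Remark 2.** The source's constant $h_1=2\rho(1-\rho)+2\rho^2$ equals $2\rho$. Expanding the square therefore gives exactly the three-term bound on $n_T$ in its Theorem 2.

## 4 A Counterexample

For $i=1$, the right side of (5) does not depend on $w$. Yet a large $w$ prolongs exploration on later objectives, and the baseline plays that pay for it cost regret on the first objective.

**Proposition 1.** *For every $T\ge2$ there is an instance satisfying Assumptions 1–4, with $w=\sqrt T$ and all other parameters fixed, on which unscreened LexUCB-C with SELECTARM has $R^1(T)\ge T/20-1$ surely. This holds for any tie-breaking, with or without the pseudocode misprints.*

On these instances the claimed bound is $O(\sqrt T\log^{3/2}T)$, so it fails for large $T$.

*Proof.* Take $d=3$, $m=2$, $\lambda=\sigma=1$, $B=2$, $\alpha=1/18$ and zero noise. The arms are $e_1,e_2,e_3$, the baseline is $e_3$, and
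$$\theta_*^1=(1,1,0.9),\qquad\theta_*^2=(1,0,0.9).$$
The optimal arm is $e_1$. The assumptions hold with $\Delta_\ell=\Delta_u=0.1$ and $\mu_\ell=\mu_u=0.9$. Since $\hat\theta_t^i-\theta_*^i=-\lambda V_t^{-1}\theta_*^i$, every confidence set contains its parameter. Test (2) therefore enforces the cumulative constraint.

Before round $T$ all widths exceed $T^{-1/2}$. Hence step 1 of SELECTARM never applies, and every filter has $C>T^{-1/2}$. The arm $e_2$ always survives:

- It is optimal for objective 1, and estimated differences are accurate to within $2cC$.
- For objective 2 the threshold is at least $4wcC>4$, while all estimates lie in $[0,1]$.

Let $n_j$ count the plays of $e_j$. The arm returned in step 2 has more than half the width of every active arm. So $e_1$ is played only when $1+n_1<4(1+n_2)$, and $n_1\le4n_2+3$ throughout. After $T-1$ rounds this gives $n_1\le0.8(T-1-n_3)+0.6$. The constraint for objective 2 then yields
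$$0.85(T-1)\le n_1+0.9\,n_3\le0.8(T-1)+0.1\,n_3+0.6 .$$
Thus $R^1(T)\ge0.1\,n_3\ge T/20-1$. ∎

The failure does not depend on overestimating $w$. In round $T$ alone, offer the arms $(0.95,0.05,0)$, $(1/2,-1/(20w),5/9)$ and $e_3$, and take $\Delta_\ell=0.05$. Then $w$ is the least constant allowed by Assumption 4, and the proof is unchanged.

## 5 Conclusion and Future Work

Both regret bounds follow from a gap–width inequality and a direct count of conservative rounds. In the cumulative setting, the additive term for the original algorithm must depend on $w$, and screening removes that dependence. Whether the factor $(W^m)^2$ in Theorem 1(b) is sharp is not settled here.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

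W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. arXiv:2209.13694, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110:1233–1266, 2021.

A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, and B. Van Roy. Conservative contextual linear bandits. In *NeurIPS*, 2017.

K. Khezeli and E. Bitar. Safe linear stochastic bandits. arXiv:1911.09501, 2019.

A. Moradipari, C. Thrampoulidis, and M. Alizadeh. Stage-wise conservative linear bandits. In *NeurIPS*, 2020.

Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. In *ICML*, 2015.

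Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.

B. Xue, M. He, Y. Liu, J. Cheng, Z. Zhao, and Q. Zhang. Safe multi-objective linear bandits with hierarchical preferences. n.d. (The source.)

B. Xue, X. Lin, X. Zhang, and Q. Zhang. Multiple trade-offs: An improved approach for lexicographic linear bandits. In *AAAI*, 2025a.

B. Xue, Y. Wan, Z. Lu, and Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. arXiv:2511.05802, 2025b.

B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.

Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, and S. S. Du. A reduction-based framework for conservative bandits and reinforcement learning. In *ICLR*, 2022.

## A Related Work

### A.1 Stochastic Linear Bandits

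The confidence ellipsoid and the method of summing widths through a determinant are standard [Abbasi-Yadkori *et al.*, 2011]. Lemma 2 is the usual elliptical potential lemma, reproved to fix its constant.

### A.2 Safety-Constrained Bandits

Examining the last failed safety test is the argument of Kazerouni *et al.* [2017], following Wu *et al.* [2016]. Yang *et al.* [2022] reduce such counts to maximizing a quadratic. Appendix B uses both ideas. The screen (4) resembles the optimistic permissible set of Gangrade *et al.* [2022], with a shrinking margin that avoids knowledge of $\Delta_\ell$.

Perturbing the baseline is due to Khezeli and Bitar [2019]. Appendix C follows the eigenvalue strategy of Moradipari *et al.* [2020], with entrywise scalar bounds in place of matrix concentration.

### A.3 Multi-Objective Bandits

The filter and its induction come from Xue *et al.* [2025a] and the source. The SELECTARM half of Lemma 1 condenses that argument. Playing the most uncertain candidate is a familiar device [Sui *et al.*, 2015]. The closest lexicographic rules are those of Xue *et al.* [2025b; 2026], which eliminate arms permanently from a fixed arm set. The pairwise test (3) needs no filter and allows the arm set to change. I have not seen this test or its symmetry argument elsewhere.

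## B Proof of Theorem 1

The only external result used is the following.

**Fact** (Abbasi-Yadkori *et al.* [2011], Theorem 2). *Under Assumptions 1 and 2, for fixed $i$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$, for all $t$,*
$$\|\hat\theta_t^i-\theta_*^i\|_{V_t}\le\sigma\sqrt{\log(\det V_t/\lambda^d)+2\log(1/\delta')}+\sqrt\lambda B .$$

Unrecorded rounds count as zero vectors. After $n$ samples, $\det V_t\le(\lambda+n)^d$. Since $d\ge2$, taking $\delta'=\delta/m$ shows that, with probability at least $1-\delta$, $\theta_*^i\in\mathcal C_t^i$ for all $i$ and $t$. Work on this event. By Cauchy–Schwarz,
$$\mu^i(x)\le U_t^i(x)\le\mu^i(x)+2c_t\|x\|_{V_t^{-1}}. \tag{6}$$
The cumulative constraint holds by induction: test (2) certifies it when a candidate is played, and a baseline play preserves it.

**Lemma 1.** *Suppose $x_t^*\in\mathcal A$, $c\ge B$, and $|\hat\mu^i-\mu^i|\le cu$ on $\mathcal A$ for all $i$. Then either rule returns an arm $x$ with*
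$$g_t^i(x)\le4W^ic\,\big(2u(x)+T^{-1/2}\big)\quad\text{for all }i.$$

*Proof for WIDESTARM.* Increasing coordinates preserves membership in $\mathcal G$. For the pair $(x_t^*,y)$, the vector in (3) dominates $g_t(y)\in\mathcal G$. So $x_t^*$ is plausible, and $u(x_t^*)\le u(x)$.

Let $g=g_t(x)$, and let $v$ be the vector in (3) for the pair $(x,x_t^*)$. Both lie in $\mathcal G$, and $g^i+v^i\le\eta:=4cu(x)$ for all $i$. Hence $g^1,v^1\le\eta$. If $g^j,v^j\le W^j\eta$ for all $j<i$, then
$$g^i\le\eta-v^i\le\eta+wW^{i-1}\eta=W^i\eta,$$
and symmetrically $v^i\le W^i\eta$. ∎

*Proof for SELECTARM.* Consider a filter at scale $C$ that starts with $x_t^*$ active. All active widths are at most $C$, so estimated differences are accurate to within $2cC$. The claim is that $x_t^*$ survives level $i$, and that all survivors have $g_t^i\le4W^icC$.

By induction on $i$ and Assumption 4, every arm reaching level $i$ has $g_t^i\ge-4(W^i-1)cC$. Its estimated lead over $x_t^*$ is thus at most $(4W^i-2)cC$, so $x_t^*$ survives. A survivor trails $x_t^*$ in estimate by at most the same amount, which proves the claim.

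The returned arm has survived a filter with $C\le\max(T^{-1/2},2u(x))$, unless it is returned in step 2 of stage 1. In that case $u(x)>1/2$, so $g_t^i(x)\le2B\le4cu(x)$. ∎

**Lemma 2.** *Let $z_1,\dots,z_k$ lie in the unit ball, and put $M_j=\lambda I+\sum_{l<j}z_lz_l^\top$ and $a_j=\|z_j\|_{M_j^{-1}}$. Then $\sum_ja_j\le\sqrt{\tfrac32dk\log(1+k)}$.*

*Proof.* The rank-one determinant formula gives $\prod_j(1+a_j^2)=\det M_{k+1}/\lambda^d\le(1+k)^d$. Since $a_j\le1$, we have $a_j^2\le\frac32\log(1+a_j^2)$. Sum over $j$ and apply Cauchy–Schwarz. ∎

Two observations about the screen are needed. First, (6) and Assumption 3 give $f_t(x_t^*)\ge\gamma$. So in every round, for every $i$,
$$U_t^i(x_t')-(1-\alpha)\mu^i(b_t)\ \ge\ f_t(x_t')\ \ge\ \min(\varepsilon_{|\mathcal T_t|+1},\gamma). \tag{7}$$

Second, $\varepsilon_k$ decreases in $k$, because $\log8>2$. Put $N=\kappa d\Lambda$ and $Q=N^2/(\alpha\mu_\ell\gamma)$. By (1), $Q\ge N^2/\gamma^2\ge1$. The inequality $\log z\le z/e$ gives
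$$\log\frac{8mk}\delta=2\Lambda+2\log\frac{\gamma\sqrt{8k}}{62\kappa d}\le2\Lambda+\frac{\gamma\sqrt k}{25\kappa d}.$$
Multiplying by $5\kappa d\sqrt k$ and maximizing over $\sqrt k$,
$$k(\varepsilon_k-\gamma)\ \le\ 10N\sqrt k-\tfrac45\gamma k\ \le\ 32N^2/\gamma. \tag{8}$$
The middle expression is positive only when $\sqrt k<12.5N/\gamma$. So $\varepsilon_k>\gamma$ implies $k\le157Q$.

**Bounding the Candidate Rounds.** Write $u_t=\|x_t'\|_{V_t^{-1}}$, and consider a round in which $x_t'$ is played. If $x_t^*\in\mathcal A_t$, Lemma 1 bounds the gap by $4W^ic_T(2u_t+T^{-1/2})$.

If $x_t^*\notin\mathcal A_t$, then $f_t(x_t')>f_t(x_t^*)$, and so $U_t^i(x_t')\ge\mu^i(b_t)$ for all $i$. By (6), the gap is at most $\Delta_u+2c_Tu_t$. Also $\varepsilon_{|\mathcal T_t|+1}>f_t(x_t^*)\ge\gamma$. Each candidate round has a different value of $|\mathcal T_t|$, so this case occurs at most $157Q$ times.

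By Lemma 2, the candidate rounds together contribute at most
$$4W^ic_T\Big(\sqrt T+\sqrt{6dT\log(1+T)}\Big)+157Q\Delta_u. \tag{9}$$

**Bounding the Conservative Rounds.** Suppose there are $n\ge1$ conservative rounds. Let $\tau$ be the last, and let $i$ be an objective for which (2) fails at $\tau$. Put $J=\mathcal T_\tau\cup\{\tau\}$ and $k=|J|$.

For $t\in J$ we have $V_t\preceq V_\tau$. Hence every $\theta\in\mathcal C_\tau^i$ satisfies $\langle\theta,x_t'\rangle\ge\mu^i(x_t')-2c_\tau u_t$. Rearranging the failed test gives
$$(n-1)\alpha\mu_\ell<\sum_{t\in J}\Big[(1-\alpha)\mu^i(b_t)-\mu^i(x_t')+2c_\tau u_t\Big]. \tag{10}$$
By (6) and (7), each summand is at most $4c_\tau u_t-\min(\varepsilon_k,\gamma)$. Since $c_\tau\le\kappa\sqrt{d\log(8mk/\delta)}$, Lemma 2 applied to $(x_t')_{t\in J}$ gives
$$4c_\tau\sum_{t\in J}u_t\le k\varepsilon_k. \tag{11}$$
By (8), $(n-1)\alpha\mu_\ell<k\max(\varepsilon_k-\gamma,0)\le32N^2/\gamma$. Therefore $n\le33Q$, and these rounds contribute at most $33Q\Delta_u$.

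**Conclusion.** Adding this to (9) gives the additive term $190Q\Delta_u$, while that of (5) is $228Q\Delta_u$. For $T\ge2$ we have $\sqrt{6\log(1+T)}\le10\log T$. For $T=1$ the regret is at most $2B\le4c_1$. This proves (a).

For (b), Lemma 1 applies in every round, so the last term of (9) disappears. By (1) and Lemma 1, each summand in (10) is at most $W^mc_\tau(10u_t+4T^{-1/2})-\gamma$. Now use (11) and $4c_\tau kT^{-1/2}\le4c_\tau\sqrt k\le k\varepsilon_k$ to get
$$(n-1)\alpha\mu_\ell<k(4W^m\varepsilon_k-\gamma).$$
Applying (8) with $4W^m\kappa$ in place of $\kappa$ completes the proof. ∎

## C Proof of Theorem 2

The Fact with $\delta'=\delta/(mT)$ shows that $\theta_*^i\in\mathcal C_t^i$ for all $i$ and $t$, except with probability $\delta/T$. On this event every arm of $\mathcal S_t$ is safe. A conservative play satisfies
$$\mu^i(x_t)\ge\mu^i(b_t)-\rho(\mu_u+B)\ge(1-\alpha)\mu^i(b_t).$$
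So it is also safe, and its gap is at most $\Delta_u+\rho(\mu_u+B)$.

If $T\le4$, then $R^i(T)\le2BT\le4c_T\sqrt T$, and $n_T\le4\le\bar n$ by (1). Assume from now on that $T\ge5$.

**Bounding the Candidate Rounds.** Whenever $\lambda_{\min}(V_t)\ge(2c_t/\gamma)^2$, every $\theta\in\mathcal C_t^i$ has $\langle\theta,x_t^*\rangle\ge\mu^i(x_t^*)-\gamma$. By (1), $x_t^*\in\mathcal S_t$. In particular, a round is conservative only if the eigenvalue test fails.

The vectors $V_t^{1/2}(\tilde\theta_t^i-\hat\theta_t^i)/c_t$ have $dmT$ standard normal coordinates in total. Except with probability $\delta/4$, all have absolute value at most $\sqrt{2\log(8dmT/\delta)}$. Then $\|\tilde\theta_t^i-\theta_*^i\|_{V_t}\le c_t+\beta_t$, so Lemma 1 applies with that radius in every non-conservative round. By Lemma 2, applied to all $T$ played arms, these rounds contribute at most
$$4W^i(c_T+\beta_T)\Big(\sqrt T+\sqrt{6dT\log(1+T)}\Big).$$

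**Bounding the Conservative Rounds.** Recall the Azuma–Hoeffding inequality [Hoeffding, 1963; Azuma, 1967]. If $Z_1,\dots,Z_n\in[-h,h]$ are adapted to $(\mathcal F_j)$, then each tail of $\sum_j(Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}])$ beyond $r>0$ has probability at most $\exp(-r^2/(2nh^2))$.

Write the $j$-th conservative play as $z_j=p_j+\rho\xi_j$. Here $\|p_j\|\le1-\rho$, and $\xi_j$ is uniform on the sphere given everything before its draw. If there is no $j$-th such play, take $p_j=0$ and a fresh $\xi_j$. Then
$$z_jz_j^\top\succeq Y_j:=\rho\,(p_j\xi_j^\top+\xi_jp_j^\top)+\rho^2\xi_j\xi_j^\top,$$
and $Y_j$ has conditional mean $(\rho^2/d)I$. Its diagonal entries are at most $2\rho$ in absolute value. By Cauchy–Schwarz, its off-diagonal entries are at most $\rho$ in absolute value.

Put $n=\lfloor\bar n\rfloor$, $L=\log(md/\delta)$ and $r=\rho\sqrt{8\bar nL}$. Apply the inequality to each entry of $\sum_{j\le n}Y_j$. Except with probability
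$$de^{-L}+d^2e^{-4L}\le\delta/2+\delta/64,$$
every diagonal entry is at least $n\rho^2/d-r$, and every other entry has absolute value at most $r$. By Gershgorin's theorem, the least eigenvalue of the sum is then at least $n\rho^2/d-dr$.

Let $q=\rho\sqrt{\bar n}/d=2c_T/\gamma+d\sqrt{8L}$. Once $n$ conservative plays have occurred, $V_t\succeq I+\sum_{j\le n}Y_j$. The identity term covers the rounding of $\bar n$, so
$$\lambda_{\min}(V_t)\ge\frac{\bar n\rho^2}d-dr=dq\big(q-d\sqrt{8L}\big)\ge\Big(\frac{2c_T}\gamma\Big)^2 .$$
The eigenvalue test passes in all later rounds. Hence $n_T\le\bar n$.

**Conclusion.** The failure probabilities sum to at most $\delta\,(\frac15+\frac14+\frac12+\frac1{64})<\delta$. Adding the two contributions and using $\sqrt{6\log(1+T)}\le10\log T$ proves the theorem. ∎
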